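# Exact Learning of Geometric Concepts via Visibility

Claude

*Autonomous unpublished manuscript*

## Abstract

Bshouty showed that a boolean function can be learned with membership and equivalence queries when its ones and its zeros are each covered by few subcubes. We prove Euclidean counterparts that hold in every dimension.

1) A subset of $\mathbb R^n$ is learnable in time quasi-polynomial in the number of convex sets needed to cover it and its complement. The convex sets may overlap arbitrarily.

In fact, no cover is needed.

2) A piecewise constant function is learnable in time quasi-polynomial in the number of its boundary hyperplanes and the largest number of points that are pairwise hidden from one another.

The algorithm is deterministic and is polynomial in the dimension and the bit length. It assumes neither a margin nor general position, and it identifies the target everywhere off its boundary. Its hypotheses are integer combinations of convex polyhedra. For such hypotheses we show that quasi-polynomial size is unavoidable.

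## 1 Introduction

The monotone theory [B95] learns any boolean function in time polynomial in its DNF size and its CNF size. Terms and negated clauses are the convex sets of the boolean cube, so the statement has an evident meaning in $\mathbb R^n$. Can a set be learned efficiently when it and its complement are both unions of few convex sets?

The algorithm of [B95] suggests a stronger question. Any two of its basis assignments span a subcube that contains a positive point. Any two positive assignments that it stores for the same basis assignment span a subcube that contains a negative point. Its cost is therefore governed by sets of points that cannot see one another, and the formula sizes serve only to bound these sets (see [HK13] for this parameter). Is visibility alone enough in $\mathbb R^n$?

We answer both questions positively, in quasi-polynomial time.

Earlier algorithms restrict either the dimension or the shape. Boolean combinations of halfspaces are learnable in constant dimension, with the dimension in the exponent of the running time [BBK97, BGGM98]. In arbitrary dimension, membership queries suffice to learn a convex polytope or a union of well-separated polytopes [KP98] (see also [GK00]). For two-sided convex covers we know of no earlier algorithm that is subexponential when the dimension and the number of sets both grow.

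It is not enough to locate the boundary hyperplanes and then run a boolean algorithm with them as variables. Most sign patterns may belong to no point, so they cannot be queried. On those patterns the two covers need not be complementary, and both [B95] and [EH89] depend on complementarity.

Our method measures how the function jumps across a hyperplane, how that jump changes across a second hyperplane, and so on. We define a rank from these jumps and learn any function of small rank. We then show that large rank forces many mutually hidden points.

Several ingredients are borrowed. Iterated jumps occur in the theory of hyperplane arrangements [VG87]. The rank is modelled on decision tree rank [EH89] and mistake trees [L88], and the choice between heavy and light splits in Proposition B adapts an argument of [EH89]. Locating a hyperplane by bisection [KP98] and symbolic perturbation [EM90] are standard. The link between jumps and visibility uses Huang's sensitivity theorem [H19].

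We do not obtain polynomial time. On the boolean cube the algorithm of [B95] remains faster, and whether convex covers can be learned in polynomial time is open.

## 2 The Learning Model

The learner is given $n$ and a bit length $L$. Let $\mathcal L$ be the set of nonzero affine forms on $\mathbb R^n$ with integer coefficients of absolute value at most $2^L$. Their hyperplanes divide $\mathbb R^n$ into open *cells*. A point is *generic* if it lies in a cell.

The target is a *polyhedral function*: a function $f:\mathbb R^n\to\mathbb Z$ with $|f|\le 2^L$ that is constant on each cell. A hyperplane of $\mathcal L$ is a *wall* of $f$ if it contains a common facet of two cells with different values. We write $N$ for the number of walls.

A point $x$ is *regular* if $f(x)=f(x+(\epsilon,\epsilon^2,\ldots,\epsilon^n))$ for all small $\epsilon>0$. Every point near which $f$ is constant is regular. If $f$ breaks ties by this perturbation, then all points are regular. Values at the other points are unconstrained, so we do not try to learn them.

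A *membership query* returns $f(x)$ for a rational point $x$. An *equivalence query* presents a hypothesis $h$ that can be evaluated without queries. The answer is a regular rational point at which $h\ne f$, or "YES" if there is none.

We say that $f$ is *learnable in time $T$* if a deterministic algorithm obtains "YES" in time $T\cdot\mathrm{poly}(n,L,m)$, where $m$ is the bit length of the longest counterexample. By [A88], this gives PAC learning with membership queries under every distribution on regular rational points of bounded bit length. Logarithms inside $O(\cdot)$ are taken to be at least 1.

## 3 Results

Two generic points are *hidden* from each other if the segment between them meets two cells on which $f$ has different values. Define:

- $\omega(f)$, the largest number of pairwise hidden points;
- $\chi(f)$, the least number of colors for the generic points such that hidden points get different colors.

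Clearly $\omega\le\chi$. These are two-sided versions of the measures of non-convexity studied in [MV99]. The learner is not told $N$, $\omega$ or $\chi$.

**Theorem 1.** *Any polyhedral function is learnable in time $(N+2)^{O((\log\omega\,\log\log\omega)^2)}$.*

**Theorem 2.** *Any polyhedral function is learnable in time $(\chi+1)^{O(\log^2\chi)}$.*

**Theorem 3.** *Any polyhedral function equals, almost everywhere, an integer combination of indicators of convex polyhedra, whose number satisfies the bounds of Theorems 1 and 2.*

*On the other hand, for infinitely many $c$ there is a set that, together with its complement, is covered by at most $c$ convex sets, each lying in the set or in the complement, and for which every such combination has $2^{\Omega(\log^2c)}$ terms.*

The color classes in Theorem 2 need not be convex. For a single set in $\mathbb R^6$, the convex cover number is not bounded by any function of the corresponding chromatic number [CKK+17]. We do not know how large the gap can be in the two-sided polyhedral setting.

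The theorems have the following consequences.

**Result 1.** *Let $S\subseteq\mathbb R^n$ be a union of $s$ convex sets whose complement is a union of $t$ convex sets. If the indicator of $S$ is polyhedral, it is learnable in time $(s+t)^{O(\log^2(s+t))}$.*

**Proof.** Lemma 4 below gives $\chi\le s+t$. Apply Theorem 2. $\Box$

Disjoint convex sets can be separated by a hyperplane, so the boundary of such an $S$ always lies in $st$ hyperplanes. The polyhedral assumption thus only bounds their bit length. The convex sets themselves may be curved and need not have finite descriptions.

**Result 2.** *Let $F:\mathbb R^n\to\mathbb R$ be piecewise affine, with the graphs of its pieces given by $L$-bit integer equations. Suppose that $F$ is both a maximum of $s$ concave functions and a minimum of $t$ convex functions. Then the region under its graph is learnable in time $(s+t)^{O(\log^2(s+t))}$.*

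**Proof.** The set $\{y<F(x)\}$ is a union of $s$ convex sets, and $\{y\ge F(x)\}$ is a union of $t$. $\Box$

This applies to any function with a short max–min formula and a short min–max formula, the real-valued counterparts of DNF and CNF.

**Result 3.** *A polyhedral function that is constant on each part of a partition of $\mathbb R^n$ into $c$ convex sets is learnable in time quasi-polynomial in $c$.*

**Proof.** Lemma 4 gives $\chi\le c$. $\Box$

This special case includes decision trees with linear tests and nearest-neighbor classifiers. By Theorem 3, overlapping covers can be superpolynomially smaller than partitions, and even than signed sums of polyhedra.

**Result 4.** *Let $f=f_1+\cdots+f_q$, where $f$ and the $f_i$ are polyhedral and $\omega(f_i)\le w$. Then $f$ is learnable, from queries to $f$ alone, in time $(N+2)^{\mathrm{polylog}(qw)}$.*

**Proof.** See the end of Section 6. $\Box$

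A one-sided version of Result 1 would give a quasi-polynomial algorithm for DNF. Without membership queries, even one polytope is cryptographically hard to learn [KS09].

Section 4 introduces jumps and rank. Section 5 gives the algorithm. Section 6 bounds the rank and proves Theorems 1 and 2. Section 7 proves Theorem 3.

## 4 The Theory of Jumps

Let $V=\mathbb R^{n+1}$, with basis $e_0,\ldots,e_n$. Identify $x\in\mathbb R^n$ with the ray through $(1,x)$. Affine forms become linear forms, and $f$ becomes a function on $\{x_0>0\}$ that is constant on rays. The segment between two points consists of their nonnegative combinations.

A *germ* is a finite sequence $X=(v_0,\ldots,v_k)$ of vectors. It stands for the point $X(\epsilon)=\sum_i\epsilon^iv_i$ with $\epsilon>0$ small. We write $(X,d)$ for $X$ with $d$ appended.

The *sign* of a form $\ell$ at $X$ is the sign of the first nonzero $\ell(v_i)$, or 0 if there is none. If $X$ spans a subspace $F$, every form that is not identically zero on $F$ has nonzero sign at $X$.

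A germ is *proper* if it spans $V$ and $x_0$ has positive sign at it. A proper germ lies in one cell for all small $\epsilon$, and $f(X)$ denotes the value on that cell.

**Lemma 1.** *Given a rational germ $X$ and an integer $B$, one can find in time polynomial in $B$ and the size of $X$ a rational $\epsilon>0$ such that every integer form with coefficients of absolute value at most $2^B$ has the same sign at $X(\epsilon)$ as at $X$. In particular, if $X$ is proper then $f(X)$ costs one membership query.*

**Lemma 2.** *Given proper rational germs $X,Y$ with $f(X)\ne f(Y)$, one can find in polynomial time, with membership queries, a wall that has opposite signs at $X$ and $Y$.*

Both lemmas are proved in the Appendix.

**Definition 1.** A *node* $v$ has a subspace $F_v$, a relatively open polyhedral cone $D_v\subseteq F_v$, and a function $g_v$. A germ $X$ is *in $v$* if it spans $F_v$ and $X(\epsilon)\in D_v$ for all small $\epsilon$. The function $g_v$ is defined on the germs in $v$.

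The *root* has $F=V$, $D=\{x_0>0\}$ and $g=f$. A form $\ell\in\mathcal L$ *cuts* $v$ if it takes both signs on $D_v$. Such a form gives $v$ three children.

- For $b\in\{+1,-1\}$, the *side child* $v(\ell,b)$ has subspace $F_v$, cone $D_v\cap\{b\ell>0\}$, and the restriction of $g_v$ as its function.
- The *jump child* $v(\ell,0)$ has subspace $F_v\cap\ker\ell$ and cone $D_v\cap\ker\ell$. Fix a rational $d\in F_v$ with $\ell(d)>0$, computed by Gaussian elimination, and set
$$g_{v(\ell,0)}(X)=g_v(X,d)-g_v(X,-d).$$

The germs $(X,\pm d)$ are in $v$, because the strict inequalities defining $D_v$ already hold at $X$. If the path to $v$ has $j$ jump steps, with vectors $d_1,\ldots,d_j$ in that order, then

$$g_v(X)=\sum_{z\in\{\pm1\}^j}z_1\cdots z_j\,f(X,z_jd_j,\ldots,z_1d_1).\tag{1}$$

So $g_v(X)$ costs $2^j$ membership queries.

**Definition 2.** A *full tree of depth $r$* is grown from the root by choosing, at each node of depth less than $r$, one cutting form and taking all three children. It must satisfy $g_\lambda\not\equiv0$ at every leaf $\lambda$. The *rank* $\rho(f)$ is the largest depth of a full tree, or 0 if there is none.

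The next lemma evaluates $g_v$ by walking toward a base point. For $K\subseteq\mathcal L$, obtain $K_v$ from $K$ by discarding the forms that vanish on $F_v$ and keeping one form for each hyperplane of $F_v$ defined by the others.

**Lemma 3.** *Let $X$ be a rational germ in $v$. Let $a\in D_v$ be a rational point at which no form of $K_v$ vanishes, and let $A$ be the germ consisting of $a$ followed by a basis of $F_v$. Let $S$ be the set of forms in $K_v$ with opposite signs at $X$ and $a$. For $\ell\in S$, let $\sigma_\ell$ be its sign at $X$, and obtain $X^\ell$ by applying*
$$\pi_\ell(u)=u-\frac{\ell(u)}{\ell(a)}\,a$$
*to each vector of $X$. Then $X^\ell$ is in $v(\ell,0)$. Moreover, either*

$$g_v(X)=g_v(A)+\sum_{\ell\in S}\sigma_\ell\,g_{v(\ell,0)}(X^\ell),\tag{2}$$

*or $O(|S|+1)$ evaluations of $g_v$ and one use of Lemma 2 find a wall that is not represented in $K$.*

**Proof.** Each $\ell\in S$ cuts $v$. The map $\pi_\ell$ sends $F_v$ onto $F_v\cap\ker\ell$, so $X^\ell$ spans this subspace. Also,
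$$X^\ell(\epsilon)=X(\epsilon)+\tau_\ell\,a,\qquad \tau_\ell=-\ell(X(\epsilon))/\ell(a)>0,$$
and this point lies in $D_v$ by convexity. So $X^\ell$ is in $v(\ell,0)$.

For distinct $\ell,\ell'\in S$, the form $\ell/\ell(a)-\ell'/\ell'(a)$ is not identically zero on $F_v$. Hence, for small $\epsilon$, the numbers $\tau_\ell$ are distinct and have a fixed order. List $S$ as $\ell_1,\ldots,\ell_k$ by increasing $\tau_\ell$. Let $d'_i$ be the vector fixed for the child $v(\ell_i,0)$, and put
$$Y_i^\pm=(X^{\ell_i},\pm\sigma_{\ell_i}d'_i).$$

The signs of $K_v$ at $Y_i^+$ differ from those at $X$ exactly on $\ell_1,\ldots,\ell_{i-1}$. At $Y_i^-$ they differ exactly on $\ell_1,\ldots,\ell_i$. So the two germs in each of the pairs
$$(X,Y_1^+),\ (Y_1^-,Y_2^+),\ \ldots,\ (Y_k^-,A)$$
have the same signs on $K_v$. (If $k=0$, the only pair is $(X,A)$.) By definition,
$$g_v(Y_i^+)-g_v(Y_i^-)=\sigma_{\ell_i}\,g_{v(\ell_i,0)}(X^{\ell_i}).$$
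If $g_v$ agrees on every pair, summing over $i$ gives (2).

Otherwise $g_v(Y)\ne g_v(Y')$ for some pair $(Y,Y')$. By (1), there is a tail $Z=(z_jd_j,\ldots,z_1d_1)$ with $f(Y,Z)\ne f(Y',Z)$. A form of $K$ that vanishes on $F_v$ takes its sign from $Z$. Any other form of $K$ takes its sign from $Y$ or $Y'$. So these two proper germs have the same signs on $K$, and the wall that Lemma 2 returns is new. $\Box$

**Lemma 4.**

1. *If $\mathbb R^n$ is covered by $c$ convex sets, on each of which $f$ is constant, then $\chi\le c$.*
2. $N\le\chi^2$.

**Proof.** For part 1, the closures of those sets that have nonempty interior still cover $\mathbb R^n$. Color each generic point by a closure that contains it. Being hidden is an open condition. So if two points of one color were hidden, two interior points of one convex set would be hidden, which is impossible.

For part 2, choose on each wall $H$ a point $p_H$ that lies between two cells of different values and on no other hyperplane of $\mathcal L$. Choose $p_H^+$ and $p_H^-$ in these two cells, sufficiently close to $p_H$.

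Let $H'\ne H$ be another wall. The point $p_{H'}$ lies strictly on one side of $H$, say the side opposite to $p_H^b$. The segment from $p_H^b$ to $p_{H'}^b$ then crosses $H$ close to $p_H$, so these two points are hidden. Therefore distinct walls give distinct ordered pairs of colors to $(p_H^+,p_H^-)$. $\Box$

## 5 Learning a Function of Small Rank

In this section we show that $f$ is learnable in time $(N+2)^{O(\rho(f)+1)}$.

### 5.1 The Jump-Algorithm

The algorithm keeps a set $K$ of walls, with one form for each, and a depth bound $R$. It considers all nodes of depth at most $R$ obtained by using, at each node $v$, the cutting forms in $K_v$.

A node of depth $R$ is *dead* once the algorithm has marked it so. A node of smaller depth is *dead* if some form has all three of its children dead. All other nodes are *alive*.

For a live node $v$ of depth less than $R$, put
$$C_v=D_v\cap\bigcap_{v(\ell,b)\text{ a live side child}}\{b\ell<0\}.$$
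If $C_v$ is nonempty, choose a rational $a_v\in C_v$ at which no form of $K_v$ vanishes. Form $A_v$ as in Lemma 3, and store $g_v(A_v)$, computed by membership queries.

For a live node $v$ and a germ $X$ in $v$, define $h_v(X)$ by the first rule that applies.

(a) If $v$ has depth $R$, then $h_v(X)=0$.

(b) If $X$ is in a live side child, then $h_v(X)=h_u(X)$, where $u$ is the first such child.

(c) Otherwise, with the notation of Lemma 3 for $a=a_v$,
$$h_v(X)=g_v(A_v)+\sum_{\ell\in S}\sigma_\ell\,h_{v(\ell,0)}(X^\ell).$$

The hypothesis is $h(x)=h_{\rm root}(X_x)$, where $X_x=((1,x),e_1,\ldots,e_n)$. Evaluating it uses only stored values.

```
The Jump-Algorithm

1) K ← ∅; R ← 1.
2) Make every node alive.
3) If the root is dead, then R ← R+1 and go to 2.
4) Build h. EQ(h) → x. If the answer is "YES", stop.
5) v ← root; X ← X_x.
6) If rule (a) applies, mark v dead and go to 3.
7) If rule (b) applies, replace v by the child it uses and go to 6.
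8) If h_u(X^ℓ) ≠ g_u(X^ℓ) for some ℓ ∈ S, where u = v(ℓ,0),
       then v ← u; X ← X^ℓ; go to 6.
9) Find a new wall by Lemma 3, add it to K, and go to 2.
```

Figure 1: *An algorithm that learns $f$ in time $(N+2)^{O(\rho(f)+1)}$.*

#### 5.1.1 Proof of correctness

First we check that rule (c) is well defined. If it applies, then $X(\epsilon)\in C_v$ for small $\epsilon$, so $a_v$ exists. A form $\ell\in S$ takes both signs on $C_v$, so both of its side children are dead. Since $v$ is alive, $v(\ell,0)$ is alive.

Next, whenever step 6 is reached, $v$ is alive, $X$ is in $v$, and
$$h_v(X)\ne g_v(X).\tag{3}$$
This holds after step 5 because $x$ is regular, so that $f(x)=f(X_x)$. Steps 7 and 8 preserve it and increase the depth.

By (3), a node marked in step 6 has $g_v\not\equiv0$. If step 9 is reached, the right side of (2) equals $h_v(X)$. Then (2) fails by (3), and Lemma 3 supplies a new wall. Thus each counterexample either kills a live node of depth $R$ or reveals a new wall.

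Finally, suppose that the root is dead. Starting from it, choose at each node of depth less than $R$ a form whose three children are dead. This produces a full tree of depth $R$, so $R\le\rho(f)$. Hence $R$ never exceeds $\rho(f)+1$, and the algorithm halts. $\Box$

#### 5.1.2 The complexity of the Jump-Algorithm

Step 2 is executed at most $N+\rho+1$ times. Between two executions there are at most $(3N)^R+1$ equivalence queries. There are at most $(3N+1)^R$ nodes, and one evaluation of $h$ visits each of them at most once.

The sets $F_v$ and $C_v$ are defined by equations and strict inequalities from $K\cup\{x_0\}$. Linear programming finds a point of $C_v$ if there is one. Appending a basis of $F_v$ and applying Lemma 1 gives $a_v$, with $\mathrm{poly}(N,n,L)$ bits.

Scale $a_v$ to an integer vector, and scale $\pi_\ell$ by $|\ell(a_v)|$. This changes no signs. Each projection then adds $\mathrm{poly}(N,n,L)$ bits to a germ, and a germ undergoes at most $R$ projections. By (1), each value of $g_v$ costs at most $2^R$ queries. The total time is
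$$(N+2)^{O(\rho+1)}\,\mathrm{poly}(n,L,m).\tag{4}$$

## 6 Learning Functions with Few Hidden Points

We now bound the rank. Consider a complete ternary tree of depth $r$ in which the children of each node are labelled $+1$, $-1$ and $0$. Let $j(\lambda)$ be the number of $0$-steps on the path to the leaf $\lambda$.

A *marking* gives each leaf $\lambda$ at least $\sqrt{j(\lambda)}$ *marks* $(u,b)$. Here $u$ is a node at which the path to $\lambda$ takes a $0$-step, $b\in\{+1,-1\}$, and no node is used twice for the same leaf. Two leaves *conflict* if one has a mark $(u,b)$ and the other lies under the child $-b$ of $u$.

We use Huang's theorem [H19] in the following form. If $\psi:\{\pm1\}^j\to\{0,1\}$ has degree $j$ as a real multilinear polynomial, then at some point its value is changed by at least $\sqrt j$ of the single-coordinate flips.

**Proposition A.** *Every full tree for $f$ has a marking, and generic points $p_\lambda$ for its leaves, such that the points of conflicting leaves are hidden from each other.*

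**Proof.** Let $r$ be the depth, and fix a leaf $\lambda$. Take a germ $X$ in $\lambda$ with $g_\lambda(X)\ne0$, and a point $y_\lambda\in D_\lambda$ with the same signs on $\mathcal L$ as $X$.

Let the jump steps on the path to $\lambda$ be taken at $u_1,\ldots,u_j$, at depths $t_1<\cdots<t_j<r$, with vectors $d_1,\ldots,d_j$. Put
$$p_\lambda(z)=y_\lambda+\sum_{i=1}^j z_i\,\epsilon^{\,r-t_i}d_i,\qquad z\in\{\pm1\}^j.$$
We use one $\epsilon$ for all leaves, chosen sufficiently small after all the $y_\lambda$ have been fixed. Then $p_\lambda(z)$ lies in the cell of the germ $(X,z_jd_j,\ldots,z_1d_1)$.

By (1), $\sum_z z_1\cdots z_jf(p_\lambda(z))\ne0$. Hence the indicator of some level set of $z\mapsto f(p_\lambda(z))$ has degree $j$. By Huang's theorem there is a $z$ for which at least $\sqrt j$ indices $i$ satisfy
$$f(p_\lambda(z^{(i)}))\ne f(p_\lambda(z)),$$
where $z^{(i)}$ is $z$ with coordinate $i$ flipped. Set $p_\lambda=p_\lambda(z)$, and give $\lambda$ the mark $(u_i,z_i)$ for each such $i$.

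Now suppose that $\lambda$ has the mark $(u,b)=(u_i,z_i)$. Let $\ell$ be the form used at $u$, and let $\mu$ be a leaf under $u(\ell,-b)$. Then $y_\mu\in F_u$ and $b\,\ell(y_\mu)<0$. The point
$$p'=p_\lambda+\frac{2\ell(d_i)}{|\ell(y_\mu)|}\,\epsilon^{\,r-t_i}\,p_\mu$$
lies on the segment between $p_\lambda$ and $p_\mu$. We claim that it lies in the cell of $p_\lambda(z^{(i)})$. To see this, take $\eta\in\mathcal L$ and compare the lowest-order terms in $\epsilon$ of $\eta(p')$ and $\eta(p_\lambda(z^{(i)}))$.

1. *$\eta$ does not vanish on $F_u\cap\ker\ell$.* This subspace is spanned by $F_\lambda$ and $d_{i+1},\ldots,d_j$. So $\eta(y_\lambda)\ne0$, or $\eta(d_k)\ne0$ for some $k>i$. The lowest term of $\eta(p_\lambda)$ therefore has order less than $r-t_i$. Neither the flip nor the added multiple of $p_\mu$ changes it.

2. *$\eta$ vanishes on $F_u\cap\ker\ell$ but not on $F_u$.* Then $\eta=\gamma\ell$ on $F_u$ for some $\gamma\ne0$. The lowest term of $\eta(p')$ is
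$$\gamma\,(b-2b)\,\ell(d_i)\,\epsilon^{\,r-t_i}=-\gamma\, b\,\ell(d_i)\,\epsilon^{\,r-t_i},$$
which is also the lowest term of $\eta(p_\lambda(z^{(i)}))$.

3. *$\eta$ vanishes on $F_u$.* Let $k<i$ be the largest index with $\eta(d_k)\ne0$. It exists because $F_u$ and $d_1,\ldots,d_{i-1}$ span $V$. The two leaves share their path down to $u$, and all vectors introduced below $u$ lie in $F_u$. So $\eta(p_\lambda)$ and $\eta(p_\mu)$ both have order exactly $r-t_k$. The added multiple of $p_\mu$ has higher order, and the flip has no effect.

This proves the claim. The segment therefore meets the cells of $p_\lambda(z)$ and $p_\lambda(z^{(i)})$, which have different values. $\Box$

For a set $\mathcal F$ of leaves, let $\kappa(\mathcal F)$ be the largest size of a pairwise conflicting subset, with $\kappa(\emptyset)=0$.

**Proposition B.** *Suppose that the leaves of a marked tree of depth $r\ge1$ are divided into $q$ classes, each with $\kappa\le w$. Then*
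$$\sqrt r\le32\left(\ln q+\log_2(16\sqrt r)\,\ln w\right).$$

**Proof.** Put $\delta=1/(16\sqrt r)$ and $p=\log_2(1/\delta)\ge4$. We walk from the root to a leaf.

At the current node $u$ we keep a list of pairs $(\mathcal F,c)$. The sets $\mathcal F$ partition the leaves under $u$, and each leaf of $\mathcal F$ has exactly $c$ marks at proper ancestors of $u$. The *weight* of a pair is $2^c\kappa(\mathcal F)^p$, and $W$ is the total weight. We start with the given classes and $c=0$, so initially $W\le qw^p$.

Let $\mathcal F^b$ be the set of leaves in $\mathcal F$ that have the mark $(u,b)$. Let $\mathcal F_b$ be the set of leaves in $\mathcal F$ under the child $b$. Every leaf of $\mathcal F^b$ conflicts with every leaf of $\mathcal F_{-b}$, so
$$\kappa(\mathcal F^b)+\kappa(\mathcal F_{-b})\le\kappa(\mathcal F).\tag{5}$$
Say that a pair *faces* $b$ if $\kappa(\mathcal F^b)>\kappa(\mathcal F)/2$.

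*Case 1: for some $b$, the pairs facing $b$ have total weight at least $\delta W$.* Move to the child $-b$, and replace each $\mathcal F$ by $\mathcal F_{-b}$. By (5), each pair facing $b$ loses at least half of its weight. No pair gains weight. So $W$ is multiplied by at most $1-\delta/2$.

*Case 2: otherwise.* Move to the child $0$. Replace $(\mathcal F,c)$ by $(\mathcal F^{+1},c+1)$, by $(\mathcal F^{-1},c+1)$, and by the remaining leaves of $\mathcal F_0$ with counter $c$.

The pairs of the last kind have total weight at most $W$. The pair $(\mathcal F^b,c+1)$ has at most twice the old weight if the old pair faces $b$. If it does not, the new pair has at most $2\cdot2^{-p}=2\delta$ times the old weight. Each sign $b$ therefore contributes at most $4\delta W$. So $W$ is multiplied by at most $1+8\delta$.

Suppose that Case 2 occurs $j$ times. The leaf that we reach has at least $\sqrt j$ marks, so the final weight is at least $2^{\sqrt j}$. Taking logarithms,
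$$\sqrt j\,\ln2\le\ln(qw^p)+\frac{j}{2\sqrt r}-\frac{r-j}{32\sqrt r}.$$
Since $\sqrt j\ge j/\sqrt r$ and $\ln2-\frac12>\frac1{32}$, we obtain
$$\ln(qw^p)\ge\frac{j}{32\sqrt r}+\frac{r-j}{32\sqrt r}=\frac{\sqrt r}{32}.\qquad\Box$$

**Proof of Theorem 1.** We may assume $\rho\ge1$. Mark a full tree of depth $\rho$ by Proposition A. Pairwise conflicting leaves give pairwise hidden points, so Proposition B applies with $q=1$ and $w=\omega$. It gives $\rho=O((\log\omega\,\log\log\omega)^2)$. Now use (4). $\Box$

**Proof of Theorem 2.** Divide the leaves according to the color of $p_\lambda$. No two leaves in a class conflict. Proposition B with $q=\chi$ and $w=1$ gives $\rho\le(32\ln\chi)^2$. Now use (4) and $N\le\chi^2$. $\Box$

**Proof of Result 4.** Formula (1) is linear in $f$. So at each leaf of a full tree for $f$, some $f_i$ has a nonzero iterated jump. Assign the leaf to one such $i$, and construct its point and marks as in Proposition A, using $f_i$. The same proof shows that conflicting leaves assigned to $i$ give points that are hidden with respect to $f_i$. Proposition B then yields $\rho\le\mathrm{polylog}(qw)$. $\Box$

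## 7 Combinations of Polyhedra

In this section we prove Theorem 3.

**The upper bound.** We claim that, for a live node $v$ of depth $R-i$, the function $h_v$ is an integer combination of at most $(3N+1)^i$ indicators of polyhedral cones. For $i=0$ this is clear.

For $i>0$, rule (b) uses a given side child on a polyhedral cone, namely its own cone intersected with the opposite sides of the earlier live side children. In rule (c), the constant $g_v(A_v)$ is used on $C_v$. The term for $\ell$ is used on the part of $C_v$ that $\ell$ separates from $a_v$, and there $\sigma_\ell$ is constant.

Polyhedral cones are closed under intersections and under preimages by $\pi_\ell$. Since $v$ has at most $3N$ children, the claim follows by induction.

The final hypothesis agrees with $f$ at all generic rational points. Both functions are constant on the cells of a finite arrangement, so they agree almost everywhere. Since $R\le\rho+1$, the bounds of Section 6 apply.

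**The lower bound.** We use an alternating read-once formula, as was done for decision trees in [JRSW99]. Let $\phi_0=x\wedge y$, and let
$$\phi_{i+1}=(\phi_i\vee\phi_i)\wedge(\phi_i\vee\phi_i),$$
with the four copies on disjoint variables. Fix $i\ge1$ and put $k=2^i$. Then $\phi_i$ is a function of $x,y\in\{0,1\}^{k^2}$.

It has a DNF with $s_i$ terms and a CNF with $t_i$ clauses, where
$$s_0=1,\qquad t_0=2,\qquad s_{i+1}=4s_i^2,\qquad t_{i+1}=2t_i^2.$$
Thus $s_i=4^k/4$ and $t_i=4^k/2$. Define $f$ on $\mathbb R^{2k^2}$ by reading a coordinate as true when it is nonnegative. Then $f^{-1}(1)$ and $f^{-1}(0)$ are unions of at most $c=4^k$ convex sets in all.

Write $\phi_i$ as a real multilinear polynomial in the products $x_ay_a$, and let $M_i$ be its number of monomials. Then $M_0=1$ and $M_{i+1}=(M_i^2+2M_i)^2\ge M_i^4$. Since $M_1=9$, we get $M_i\ge3^{k^2/2}$. Distinct multilinear monomials are linearly independent on the cube, so the matrix $(\phi_i(x,y))_{x,y}$ has rank $M_i$.

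Consider the proper germs
$$G_{x,y}=(e_0,\pm e_1,\ldots,\pm e_{2k^2}),$$
with the first $k^2$ signs given by $x$ and the others by $y$. Then $f(G_{x,y})=\phi_i(x,y)$.

If a real form does not vanish on the span of $e_0,\ldots,e_{k^2}$, its sign at $G_{x,y}$ depends only on $x$. Otherwise its sign depends only on $y$. So the indicator of any convex polyhedron, evaluated on these germs, is a matrix of rank at most one.

An identity between $f$ and a finite combination of polyhedra that holds almost everywhere also holds on every proper germ. The combination therefore has at least $3^{k^2/2}=2^{\Omega(\log^2c)}$ terms. $\Box$

## 8 Appendix

**Proof of Lemma 1.** Multiply $X$ by a common denominator, so that its vectors are integral with $\ell_1$-norm at most $U$, where $U\ge1$. Every nonzero $\ell(v_i)$ then has absolute value between 1 and $2^BU$. For $\epsilon=1/(2^{B+2}U)$, the first nonzero term of $\ell(X(\epsilon))$ is larger in absolute value than all later terms together. $\Box$

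**Proof of Lemma 2.** By Lemma 1, find an integer vector $x$ with the same signs on $\mathcal L$ as $X$. For non-proportional $\ell,\ell'\in\mathcal L$, the form $\ell(x)\ell'-\ell'(x)\ell$ is nonzero and has integer coefficients of polynomial bit length. By Lemma 1 again, find an integer vector $y$ that has the signs of $Y$ on $\mathcal L$ and at which none of these forms vanishes.

No point of the segment from $x$ to $y$ lies on two distinct hyperplanes of $\mathcal L$. Indeed, the corresponding form would vanish at that point and at $x$, and hence at $y$.

Put $w=y-x$ and
$$\varphi(\tau)=f(x+\tau w,\,w,\,e_0,\ldots,e_n),\qquad 0\le\tau\le1.$$
This is a right-continuous step function with $\varphi(0)\ne\varphi(1)$. Every crossing of a hyperplane of $\mathcal L$ occurs at a rational $\tau$ with denominator at most $Q=2^L\|w\|_1$.

Bisection finds an interval $(\alpha,\beta]$ of length less than $1/(2Q^2)$ with $\varphi(\alpha)\ne\varphi(\beta)$. It contains exactly one rational $\tau$ with denominator at most $Q$, and continued fractions recover it. The point $p=x+\tau w$ lies on exactly one hyperplane $\ker\ell$ of $\mathcal L$, and the two cells next to $p$ have different values. So $\ker\ell$ is a wall that separates $x$ from $y$.

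It remains to compute $\ell$. Scale it so that $\ell(w)=1$. For any rational vector $u$,
$$f(p,u,w,e_0,\ldots,e_n)=\varphi(\beta)\iff\ell(u)\ge0.$$
Taking $u=e_i-\theta w$ compares $\ell(e_i)$ with any chosen rational $\theta$. The number $\ell(e_i)$ has absolute value at most $2^L$ and denominator at most $Q$. So bisection and continued fractions determine it in polynomial time. $\Box$
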